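\documentclass[pra,aps,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\>{\rangle}
\def\<{\langle}
\def\cH{\mathcal H}
\def\cG{\mathcal G}
\def\EE{\mathbb E}
\def\Rp{R_{\rm pas}}
\def\Rs{R_{\rm seq}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Order-optimal estimation of a unitary under errors and erasures using passive probe states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entangled sensors can reach the Heisenberg limit, but a few faulty sensors can destroy this advantage. We determine, up to universal constants, how much precision such faults must cost. An unknown $d$-dimensional unitary acts on each of $n$ sensors. An arbitrary fixed set of at most $\ell\le n/2$ sensors is erased, and the others suffer an arbitrary error of weight $t$ at unknown positions. Given ideal preparation, ideal measurement and a noiseless register, the smallest worst-case mean infidelity of an estimate is $\Theta(\min\{1,(d^4+d^2\ell+t^2)/n^2\})$. The lower bound holds for all sequential strategies, including those with active error correction. The upper bound is attained in a single run by a passive probe that depends only on $n$ and $d$. In particular, $d^2$ errors and $d^2$ erasures cost only a constant factor. The probe uses repetition codes whose letters form a continuum of non-orthogonal states.
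\end{abstract}

\maketitle

\section{Introduction}

The entanglement that lets $n$ sensors reach a mean squared error of order $1/n^2$ also makes them fragile. One remedy is to correct errors while the signal accumulates. A less demanding one is to choose a probe state that tolerates faults passively, so that nothing needs to be done between preparation and measurement.

Ouyang and Rengaswamy \cite{OR} studied the passive approach for probes built from classical codes. They bounded the quantum Fisher information (QFI) for one phase, after a set of qubits is erased, in terms of weight distributions of shortened codes. They also showed that concatenating a suitable fixed code with long repetition codes retains Heisenberg scaling under a bounded number of erasures. Their work asks how much quantum advantage survives without active correction, and it leaves the multiparameter problem open. From the viewpoint of coding theory, it also invites the step from erasures to errors at unknown positions.

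Much of the work on lossy sensors concerns local estimation of one parameter \cite{DKG,Osz,OSM,KCD,ARG,MK}. For several parameters there are QFI bounds for adaptive strategies \cite{AD}, and conic programs for a specified noisy channel \cite{HO,TCGB}. These tools treat the noise channel as known, whereas unknown errors can bias an estimate. A large QFI also does not guarantee that a completely unknown signal can be found in one run.

Here we treat errors and erasures together, for a signal that is a completely unknown unitary of any dimension.

\subsection{Field-sensing as a unitary estimation problem}

A field of unknown strength and direction applies an unknown unitary to a qubit. More generally, let $U$ be an unknown unitary on $\mathbb C^d$, with $d\ge2$. A \emph{sensor} consists of a qudit on which $U$ acts and a partner qudit on which it does not. We identify the state space of a sensor with the space $\cH$ of complex $d\times d$ matrices, and write
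\begin{align}
\<a,b\>=\frac1d\tr(a^\dagger b),\qquad |a|=\<a,a\>^{1/2},\qquad q=\dim\cH=d^2.
\end{align}
The signal acts by left multiplication, and the identity matrix $I\in\cH$ is a maximally entangled state. The operator norm of a matrix satisfies $|ab|\le |a|\,\|b\|_\infty$ and $|a|\le\|a\|_\infty\le\sqrt d\,|a|$. We measure accuracy with the metric
\begin{align}
\dist(U,V)=\min_{\vartheta\in\mathbb R}|U-e^{i\vartheta}V|=\sqrt{2-2|\<U,V\>|}.
\end{align}
The entanglement infidelity $1-|\<U,V\>|^2$ lies between $\frac12\dist(U,V)^2$ and $\dist(U,V)^2$. Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

\subsection{Errors, erasures and strategies}

Let $E\subseteq\{1,\dots,n\}$ label the erased sensors. We call the other $m=n-|E|$ sensors \emph{survivors}.

\begin{definition}\label{def:weight}
Let $\mathcal K$ be an auxiliary Hilbert space. A linear map $B:\cH^{\otimes n}\to\cH^{\otimes m}\otimes\mathcal K$ has \emph{weight $t$} if $B=\sum_S B_S$, where $S$ ranges over sets of at most $t$ survivors and $B_S$ acts as the identity on the survivors outside $S$. \emph{Noise of weight $t$} is an isometry of weight $t$, followed by discarding $\mathcal K$.
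\end{definition}

This includes every channel on an unknown set of $t$ sensors. It also includes superpositions of errors on different sets, as in the usual error model of quantum coding theory \cite{KL,LS}. The noise has unrestricted access to the erased sensors and may depend on $U$. Conjugation by a product of single-sensor unitaries preserves weight, so we may assume that the noise acts before the signal.

A \emph{passive strategy} prepares a state of the $n$ sensors and a noiseless register. After the noise and the signal have acted, it learns $E$, measures the survivors and the register, and outputs a unitary $\hat U$. It may use private randomness, on which $E$ and the noise do not depend. Its risk is the supremum of $\EE\dist(\hat U,U)^2$ over all $U$, all $|E|\le\ell$ and all noise of weight $t$. Let $\Rp$ be the infimum of the risk over passive strategies.

A \emph{sequential strategy} uses $U$ a total of $n$ times, with arbitrary noiseless ancillas and operations between the uses. At most $\ell$ uses return an erasure flag in place of the qudit. At most $t$ uses silently apply some other channel in place of $U$. We again take the worst case over $U$ and over the faults, and write $\Rs$ for the infimum of the risk. A passive strategy can be run sequentially, and these faults are then covered by Definition~\ref{def:weight}. Hence $\Rs\le\Rp$.

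\subsection{The main result and its implications}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for all integers $d\ge2$, $n\ge1$, $0\le\ell\le n/2$ and $0\le t\le n$,
\begin{align}
c\min\left\{1,\frac{d^4+d^2\ell+t^2}{n^2}\right\}\le\Rs\le\Rp\le C\min\left\{1,\frac{d^4+d^2\ell+t^2}{n^2}\right\}.
\end{align}
For given $n$ and $d$, one passive strategy attains the upper bound for all these $\ell$ and $t$. The lower bound also holds for $n/2<\ell\le n$.
\end{theorem}

Thus the costs of dimension, erasures and errors add. In this model, active error correction and adaptivity improve on a passive probe by at most a universal factor.

The noiseless rate $d^4/n^2$ was known to be achievable. Kahn obtained the dependence on $n$ \cite{Kahn}, and Yang, Renner and Chiribella obtained the dependence on $d$ \cite{YRC}. Haah, Kothari, O'Donnell and Tang found the optimal noiseless query complexity in diamond norm \cite{HKOT}. The closest result with faults is that of Yang, Mo, Renes, Chiribella and Woods, who protect a Heisenberg-limited reference frame from erasures by using independent copies of it \cite{YMRCW}. Taking copies multiplies the costs of dimension and faults. Robust phase estimation tolerates bounded errors in outcome probabilities \cite{KLY}, and robust state tomography tolerates corrupted outcomes at the standard quantum limit \cite{ABCL}. To our knowledge, the joint dependence in Theorem~\ref{thm:main} was not previously known for either class of strategies. The lower bounds adapt standard arguments, and our main contribution is the strategy that meets them all.

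Section~\ref{sec:probe} constructs the probe and bounds the effect of noise on it. Section~\ref{sec:measurement} gives the measurement and proves the upper bound. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:examples} works out consequences, and Section~\ref{sec:discussions} discusses limitations and open problems. Two geometric lemmas appear in the Appendix.

\section{The probe state after errors and erasures}\label{sec:probe}

\subsection{Example: repetition of orthogonal letters}

Consider a concatenated probe of \cite{OR}, in which each bit of a binary code of length $L$ is repeated $k$ times, and let $U=e^{-i\theta Z}$. On this probe, applying $U$ to every qubit in a block is the same as applying $U^k$ to one of them. Therefore $L$ errors, each equal to $U^{-k}$, remove the signal completely, however large $k$ is. In addition, one erased qubit reveals the letter of its block to the environment.

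Using more blocks is expensive. If we divide the sensors into $2t+\ell+1$ independent blocks and run an optimal noiseless protocol in each, a block has infidelity of order $\min\{1,d^4(1+\ell+t)^2/n^2\}$. We will instead keep the blocks long, and repeat letters that are difficult to distinguish.

\subsection{Repetition of non-orthogonal letters}

View $\cH$ as a real Euclidean space with inner product $\re\<\cdot,\cdot\>$. Fix an orthonormal basis $e_1,\dots,e_{2q}$, and let $\partial_a$ be the derivative along $e_a$. Let $0<\varepsilon\le1/10$. We will choose $\varepsilon$ in Section~\ref{sec:assembly}, and until then the constants $C$ do not depend on it. Lemma~\ref{lem:window}, after a translation, gives a Lipschitz function $w\ge0$ on $\cH$ with
\begin{align}\label{eq:window}
\operatorname{supp}w\subseteq\{g:\|g-I\|_\infty\le\varepsilon\},\qquad \int w^2\,dg=1,\qquad \int|\nabla w|^2\,dg\le \frac{Cq^2}{\varepsilon^2}.
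\end{align}
Our probe for a group of $k$ sensors is
\begin{align}\label{eq:probe}
\int w(g)\,|g\>\otimes|\phi_g\>^{\otimes k}\,dg,\qquad \phi_g=\frac{g}{|g|},
\end{align}
where $|g\>$ belongs to a register $L^2(\cH)$. The continuous register is a convenience. The state \eqref{eq:probe} has finite Schmidt rank, so its register can be stored exactly in finite dimension.

We regard states as vector-valued functions of $g$, and abbreviate $\phi_g$ to $\phi$. The derivative of $\phi$ in a direction $s\in\cH$ is
\begin{align}\label{eq:dphi}
\partial_s\phi=\frac{s-\phi\re\<\phi,s\>}{|g|}.
\end{align}

Suppose that the group has $m\ge1$ survivors and $k-m\le\ell$ erased sensors. Our measurement will begin by preparing $k-m$ copies of the complex conjugate $\bar\phi_g$, controlled on the register, and setting them aside. These copies cancel the geometric phase of the erased sensors. Their preparation commutes with the noise and the signal, so in the analysis we include them from the start. The initial state is then
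\begin{align}\label{eq:Psi}
\Psi(g)=\phi^{\otimes m}\otimes\Omega(g),\qquad \Omega(g)=w(g)\,(\phi\otimes\bar\phi)^{\otimes(k-m)}.
\end{align}
Maps on the sensors are extended by the identity on the register and on these copies.

\begin{proposition}\label{prop:energy}
The quantity $\mathcal I=\int\sum_a\|\partial_a\Omega\|^2\,dg$ satisfies $\mathcal I\le C(q^2/\varepsilon^2+q\ell)$.
\end{proposition}
\begin{proof}
Put $\chi=\phi\otimes\bar\phi$. Then $\<\chi,\partial_a\chi\>=2\re\<\phi,\partial_a\phi\>=0$, so the terms in the product rule for $\partial_a\Omega$ are mutually orthogonal. By \eqref{eq:dphi}, $\|\partial_a\chi\|\le2/|g|\le3$ on the support of $w$. Hence $\|\partial_a\Omega\|^2\le(\partial_aw)^2+9\ell w^2$. Sum over the $2q$ directions and use \eqref{eq:window}.
\end{proof}

\subsection{Bounds on the effect of errors}

For an operator $G$ on $\cH$, let $N(G)$ be the sum of its copies on the $m$ survivors, and let $\|G\|_2^2=\tr G^\dagger G$. Let $H_1,\dots,H_{q^2}$ be a Hermitian orthonormal basis for this norm. We use the standard identities
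\begin{align}\label{eq:basis}
\sum_\alpha H_\alpha GH_\alpha=(\tr G)\,\mathbf 1,\qquad \sum_\alpha H_\alpha\otimes H_\alpha={\rm SWAP}.
\end{align}
Call a family $(G_a)$ of operators \emph{bounded} if $\|\sum_az_aG_a\|_2^2\le C\sum_a|z_a|^2$ for all complex coefficients $z_a$. For such a family, and any complex-linear map $\mathcal L$ from operators to a Hilbert space,
\begin{align}\label{eq:bessel}
\sum_a\|\mathcal L(G_a)\|^2\le C\sum_\alpha\|\mathcal L(H_\alpha)\|^2.
\end{align}
Indeed, the left side is the squared Hilbert--Schmidt norm of the composition of $\mathcal L$ with the bounded map $z\mapsto\sum_a z_aG_a$.

The effect of a map $B$ of weight $t$ will be measured by
\begin{align}
\Gamma(B)=\int\sum_\alpha\big\|[N(H_\alpha),B]\Psi(g)\big\|^2\,dg.
\end{align}
A single term of this sum can have order $t^2$. The next lemma shows that, for an isometry, the $q^2$ terms together incur this cost only once. This is why the error term in Theorem~\ref{thm:main} is free of $d$. The proof follows the familiar principle that local operators change an extensive quantity by a limited amount; see, for example, \cite{AKL}. We apply it to the square root of a Casimir operator.

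\begin{lemma}\label{lem:band}
If $A$ is an isometry of weight $t$, then $\Gamma(A)\le C(\mathcal I+t^2+tq)$.
\end{lemma}
\begin{proof}
Let a unitary $v$ on $\cH$ act on the register and the survivors by
\begin{align}
(\pi(v)\psi)(g)=v^{\otimes m}\psi(v^{-1}g).
\end{align}
It acts trivially on all other systems, so $\pi$ is defined on both the input and the output of $A$. Let $J_\alpha$ be the Hermitian generator of $\pi(e^{i\theta H_\alpha})$, and put $\Lambda=(\sum_\alpha J_\alpha^2)^{1/2}$. The group is compact and $\Lambda$ is a scalar on each isotypic component, so $\Lambda$ has a complete set of eigenvectors.

Since $v\phi_{v^{-1}g}=\phi_g$, we have $(\pi(v)\Psi)(g)=\phi_g^{\otimes m}\otimes\Omega(v^{-1}g)$. Thus $J_\alpha$ differentiates $\Omega$ in the direction $-iH_\alpha g$. The real-linear map $H\mapsto-iHg$ has norm at most $|g|$, which gives
\begin{align}\label{eq:Lambda}
\|\Lambda\Psi\|^2=\sum_\alpha\|J_\alpha\Psi\|^2\le\int|g|^2\sum_a\|\partial_a\Omega\|^2\,dg\le2\mathcal I.
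\end{align}

Fix a term $A_S$ of $A$. Let $\pi'$ and $\Lambda'$ be defined as $\pi$ and $\Lambda$, but with the survivors in $S$ omitted. Then $A_S$ commutes with $\Lambda'$. Moreover, $\Lambda'$ commutes with $\pi'$ and with all operators on $S$, so it commutes with $\pi$ and with $\Lambda$. The generators of $\pi$ and $\pi'$ differ by $N_S(H_\alpha)$, the sum of the copies of $H_\alpha$ on $S$. By \eqref{eq:basis},
\begin{align}
\sum_\alpha N_S(H_\alpha)^2=|S|q+\sum_{\substack{i,j\in S\\ i\ne j}}{\rm SWAP}_{ij}\le b^2,\qquad b=\sqrt{t(t+q)}.
\end{align}
The triangle inequality shows that the eigenvalues of $\Lambda$ and $\Lambda'$ on any joint eigenvector differ by at most $b$. Hence $A_S$ changes the eigenvalue of $\Lambda$ by at most $2b$. By linearity, so does $A$.

Let $\Pi_{>x}$ be the spectral projector of $\Lambda$ on $(x,\infty)$. For every real $x$,
\begin{align}
\|\Pi_{>x+2b}A\Psi\|=\|\Pi_{>x+2b}A\Pi_{>x}\Psi\|\le\|\Pi_{>x}\Psi\|.
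\end{align}
The distribution of $\Lambda$ in $A\Psi$ is therefore stochastically dominated by that of $\Lambda+2b$ in $\Psi$. In particular, $\|\Lambda A\Psi\|\le\|\Lambda\Psi\|+2b$.

Finally, $A$ does not act on the register, so $[N(H_\alpha),A]\Psi=J_\alpha A\Psi-AJ_\alpha\Psi$. It follows that
\begin{align}
\sqrt{\Gamma(A)}\le\|\Lambda A\Psi\|+\|\Lambda\Psi\|\le2\sqrt{2\mathcal I}+2b,
\end{align}
which proves the lemma.
\end{proof}

\section{An explicit measurement}\label{sec:measurement}

We first obtain a rough estimate and then improve it with one group of sensors at a time. Successive refinement is also used in \cite{KLY,HKOT}. Here it takes place entirely within the final measurement, after all uses of $U$. Each step reads the signal from the momentum of a register. This idea comes from Jordan's gradient algorithm \cite{Jordan}, which was applied to tomography in \cite{ACGN}.

\subsection{Refining an estimate}

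For $g$ near $I$, define an operator on $\cH$ by
\begin{align}\label{eq:u}
u(g)=\left(\mathbf 1-\frac{|I+\phi\>\<I+\phi|}{1+\<\phi,I\>}\right)\big(\mathbf 1-2|I\>\<I|\big).
\end{align}
The first factor is unitary because $|I+\phi|^2=2+2\re\<\phi,I\>$, and it sends $I$ to $-\phi$. Hence $u(g)$ is unitary and $u(g)I=\phi$. Outside a neighborhood of the support of $w$, put $u(g)=\mathbf 1$.

The Hermitian operators $K_s=i(\partial_su)u^\dagger$ depend linearly on the real direction $s$, and we write $K_a=K_{e_a}$. Differentiating the rank-one term in \eqref{eq:u} and using \eqref{eq:dphi}, we find on the support of $w$ that
\begin{align}\label{eq:K}
K_s\phi=i\partial_s\phi,\qquad \|K_s\|_2\le C|s|.
\end{align}
In particular, $(K_a)$ is a bounded family.

Given a current estimate $V$, the \emph{refinement step} acts on a group as follows.
\begin{enumerate}
\item Prepare the conjugate copies in \eqref{eq:Psi}.
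\item Apply $V^\dagger$ to each survivor. Then apply $u(g)^\dagger$ to each survivor, controlled on the register.
\item Measure the commuting momenta $-i\partial_a$ of the register. Round the outcomes to the nearest integers $y_a$, and put $y=\sum_ay_ae_a$.
\item Form $\hat W=I+iy/(2m)$. Choose a unitary $W'$ nearest to $\hat W$ in the norm $|\cdot|$, and output $V'=VW'$.
\end{enumerate}

For the analysis, let $W$ be $V^\dagger U$ multiplied by a phase that makes $\tr W\ge0$. This phase has no effect on the outcomes. We also write $W$ for left multiplication by $W$ on $\cH$. Define
\begin{align}
r=|W-I|=\dist(V,U),\qquad \tau_a=\re\<W-I,ie_a\>,\qquad \Delta_a=W^\dagger K_aW-K_a,\qquad \mu_a=\<\phi,\Delta_a\phi\>.
\end{align}
The family $(\Delta_a)$ is bounded. The numbers $\tau_a$ are the real coordinates of $-i(W-I)$, so
\begin{align}\label{eq:decode}
\dist(V',U)^2\le4|\hat W-W|^2=\frac1{m^2}\sum_a(y_a-2m\tau_a)^2.
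\end{align}
We begin with two estimates for a single sensor. Both hold uniformly in $g$ and $W$. This matters because the noise can correlate the current estimate with the register.

\begin{lemma}\label{lem:single}
If $g\in\operatorname{supp}w$ and $r\le1$, then
\begin{align}
\sum_a(\mu_a-2\tau_a)^2\le C(\varepsilon+r)^2r^2,\qquad \sum_a|\Delta_a\phi|^2\le Cqr^2.
\end{align}
\end{lemma}
\begin{proof}
On the support of $w$ we have $\|\phi-I\|_\infty\le3\varepsilon$. The vector $\zeta=(W-I)\phi$ therefore satisfies $|\zeta-(W-I)|\le3\varepsilon r$ and $|\zeta|\le2r$. For a unit direction $s=\sum_as_ae_a$, \eqref{eq:K} gives
\begin{align}
\sum_as_a\mu_a=2\re\<\zeta,i\partial_s\phi\>+\<\zeta,K_s\zeta\>.
\end{align}
The last term has modulus at most $Cr^2$. By \eqref{eq:dphi}, $\partial_s\phi$ is within $C\varepsilon$ of $s-I\re\<I,s\>$. Also $\re\<W-I,iI\>=0$, because $\tr W$ is real. The first term is thus within $C\varepsilon r$ of $2\re\<W-I,is\>=2\sum_as_a\tau_a$. Taking the supremum over $s$ proves the first estimate.

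For the second, write $\Delta_a\phi=W^\dagger K_a\zeta+(W^\dagger-\mathbf 1)K_a\phi$. By \eqref{eq:bessel} and \eqref{eq:basis},
\begin{align}
\sum_a|K_a\zeta|^2\le Cq|\zeta|^2,\qquad \sum_a|(W^\dagger-\mathbf 1)K_a\phi|^2\le C\|W-\mathbf 1\|_2^2.
\end{align}
As an operator on $\cH$, $W-\mathbf 1$ has squared Hilbert--Schmidt norm $d^2|W-I|^2=qr^2$.
\end{proof}

\begin{lemma}\label{lem:many}
Let $B$ have weight $t$, without necessarily being an isometry, and let $r\le1$. Then
\begin{align}
\int\sum_a\big\|(N(\Delta_a)-2m\tau_a)B\Psi(g)\big\|^2\,dg
\le C\,\Gamma(B)+C\big(t^2+tq+mqr^2+m^2(\varepsilon+r)^2r^2\big)\|B\Psi\|^2.
\end{align}
\end{lemma}
\begin{proof}
Fix $g\in\operatorname{supp}w$. Put $\xi=B\Psi(g)$, $P=|\phi\>\<\phi|$ and $Q=\mathbf 1-P$. Each term of $B$ leaves all but at most $t$ survivors in the state $\phi$, so $\xi$ lies in the spectral subspace $N(Q)\le t$. We decompose
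\begin{align}\label{eq:five}
N(\Delta_a)-2m\tau_a=m(\mu_a-2\tau_a)-\mu_aN(Q)+N(Q\Delta_aQ)+N(P\Delta_aQ)+N(Q\Delta_aP).
\end{align}
For each of these five terms, we bound the sum over $a$ of its squared norm on $\xi$.

By Lemma~\ref{lem:single}, the first term contributes at most $Cm^2(\varepsilon+r)^2r^2\|\xi\|^2$. The same lemma and $\sum_a\tau_a^2=r^2$ give $\sum_a\mu_a^2\le C$, so the second contributes at most $Ct^2\|\xi\|^2$.

For the third term, \eqref{eq:basis} gives
\begin{align}
\sum_\alpha N(QH_\alpha Q)^2=(q-1)N(Q)+\sum_{i\ne j}Q_iQ_j\,{\rm SWAP}_{ij}\le qN(Q)+N(Q)^2.
\end{align}
By \eqref{eq:bessel}, its contribution is at most $C(tq+t^2)\|\xi\|^2$.

The fourth term annihilates $\Psi(g)$, and the family $(P\Delta_aQ)$ is bounded. Hence
\begin{align}\label{eq:lowering}
\sum_a\|N(P\Delta_aQ)\xi\|^2=\sum_a\|[N(P\Delta_aQ),B]\Psi(g)\|^2\le C\sum_\alpha\|[N(H_\alpha),B]\Psi(g)\|^2.
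\end{align}

The fifth term is the adjoint of the fourth. With $f_a=Q\Delta_a\phi$, their commutator is
\begin{align}
[N(P\Delta_aQ),N(Q\Delta_aP)]=N\big(|f_a|^2P-|f_a\>\<f_a|\big)\le m|\Delta_a\phi|^2.
\end{align}
By Lemma~\ref{lem:single}, the fifth term contributes at most \eqref{eq:lowering} plus $Cmqr^2\|\xi\|^2$. Combining the five bounds and integrating over $g$ proves the result.
\end{proof}

\begin{lemma}[Refinement Lemma]\label{lem:refine}
Let a group in the state \eqref{eq:probe} have $m\ge1$ survivors and at most $\ell$ erasures. Suppose that it undergoes an isometry $A$ of weight $t$, followed by the signal. Let $V$ be determined by a measurement with countably many outcomes on the auxiliary output of $A$. Let $\cG$ be a set of these outcomes on which $\dist(V,U)\le3\varepsilon$. Then the refinement step satisfies
\begin{align}\label{eq:refine}
\EE\big[\dist(V',U)^2\,1_\cG\big]\le C_1\varepsilon^2\,\EE\big[\dist(V,U)^2\,1_\cG\big]+C_1\frac{q^2/\varepsilon^2+q\ell+t^2}{m^2},
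\end{align}
where $C_1$ is a universal constant.
\end{lemma}
\begin{proof}
Let $M_o$ be the Kraus operators of the measurement that determines $V$. Each $B_o=M_oA$ has weight $t$, and the outcome $o$ has probability $\|B_o\Psi\|^2$. Given $o$, the unnormalized state just before the momentum measurement is, up to a global phase,
\begin{align}
\Phi_o(g)=(u(g)^\dagger W)^{\otimes m}B_o\big(\phi^{\otimes m}\otimes\Omega(g)\big).
\end{align}
Since $-i\partial_au^\dagger=u^\dagger K_a$ and $-i\partial_a\phi=-K_a\phi$, the product rule gives
\begin{align}\label{eq:momentum}
(-i\partial_a-2m\tau_a)\Phi_o=(u^\dagger W)^{\otimes m}\Big\{-iB_o(\phi^{\otimes m}\otimes\partial_a\Omega)+[N(K_a),B_o]\Psi+(N(\Delta_a)-2m\tau_a)B_o\Psi\Big\}.
\end{align}
We take squared norms, integrate over $g$, and sum over $a$ and $o\in\cG$.

The operators $M_o$ commute with operators on the survivors, and $\sum_oM_o^\dagger M_o=\mathbf 1$. Consequently,
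\begin{align}
\sum_o\int\sum_a\|B_o(\phi^{\otimes m}\otimes\partial_a\Omega)\|^2\,dg=\mathcal I,\qquad \sum_o\Gamma(B_o)=\Gamma(A).
\end{align}
The first term in braces in \eqref{eq:momentum} thus contributes at most $\mathcal I$. By \eqref{eq:bessel}, the second contributes at most $C\,\Gamma(A)$. We bound the third by Lemma~\ref{lem:many}, separately for each $o\in\cG$. Rounding moves the vector of outcomes by a squared distance of at most $q/2$. Using \eqref{eq:decode}, and $r\le3\varepsilon$ on $\cG$, we obtain
\begin{align}
\EE\big[\dist(V',U)^2\,1_\cG\big]\le C\Big(\varepsilon^2+\frac qm\Big)\EE[r^2\,1_\cG]+C\frac{\mathcal I+\Gamma(A)+t^2+tq+q}{m^2}.
\end{align}
On $\cG$ we have $qr^2/m\le\varepsilon^2r^2+q^2r^2/(4\varepsilon^2m^2)\le\varepsilon^2r^2+3q^2/m^2$. Proposition~\ref{prop:energy}, Lemma~\ref{lem:band} and $tq\le t^2+q^2$ now give \eqref{eq:refine}.
\end{proof}

\subsection{A first estimate}

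To start the refinement, we use independent sensors and the minimum-distance method of Yatracos \cite{Yatracos}.

\begin{lemma}\label{lem:first}
Prepare every sensor of a group in the state $I$, and suppose that $m\ge1$ survive. There is a randomized measurement of these survivors, independent of $t$, whose estimate $V_0$ satisfies
\begin{align}
\Pr[\dist(V_0,U)>\varepsilon]\le C_\varepsilon\frac{q^2+t^2}{m^2}
\end{align}
under any noise of weight $t$. The constant $C_\varepsilon$ depends only on $\varepsilon$.
\end{lemma}
\begin{proof}
Measure each survivor in an independent Haar-random basis of $\cH$, and record the resulting unit vector $v$. Without errors, these vectors are independent. Their law $\mathbb P_U$ has density $q|\<v,U\>|^2$ with respect to the uniform measure.

The operator $|U\>\<U|-|V\>\<V|$ has eigenvalues $\pm\lambda$ on its range, where $\lambda^2=1-|\<U,V\>|^2$. For uniform $v$, the sum $|v_1|^2+|v_2|^2$ has mean $2/q$, and the fraction contributed by $|v_1|^2$ is independently uniform on $[0,1]$. Hence the total variation distance is $\lambda/2$, and
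\begin{align}\label{eq:TV}
\tfrac13\dist(U,V)\le{\rm TV}(\mathbb P_U,\mathbb P_V)\le\dist(U,V).
\end{align}

Put $\beta=\varepsilon/19$. Choose a $\beta$-net of the unitaries, in the norm $|\cdot|$, with at most $(3/\beta)^{2q}$ elements. For each pair $V,\tilde V$ in the net, take the test set $\{v:|\<v,V\>|>|\<v,\tilde V\>|\}$. This set attains the total variation distance between $\mathbb P_V$ and $\mathbb P_{\tilde V}$. Define the discrepancy of a law to be its largest deviation from the empirical frequencies over all test sets. Let $V_0$ be a net point whose law has least discrepancy.

Suppose that $\mathbb P_U$ has discrepancy at most $2\beta$. A net point $\tilde U$ within $\beta$ of $U$ then has discrepancy at most $3\beta$, and so does $V_0$. It follows that ${\rm TV}(\mathbb P_{V_0},\mathbb P_{\tilde U})\le6\beta$. By \eqref{eq:TV}, $\dist(V_0,U)\le19\beta=\varepsilon$.

Now assume $t\le\beta m$, and fix the bases. Let $F$ be the set of outcome strings for which $\mathbb P_U$ has discrepancy above $2\beta$, and let $F'$ be the set for which it has discrepancy above $\beta$. Every string within Hamming distance $t$ of $F$ belongs to $F'$. Move the noise past the signal, and call the resulting isometry $A$. As it has weight $t$, the projectors onto these sets obey $\Pi_FA=\Pi_FA\Pi_{F'}$. Therefore the probability of $F$ with noise is at most the probability of $F'$ without errors. After averaging over the bases, Hoeffding's inequality bounds the latter by $2(3/\beta)^{4q}e^{-2\beta^2m}$.

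If $m\ge4q\beta^{-2}\log(3/\beta)$, this is at most $2e^{-\beta^2m}\le C_\varepsilon/m^2$. If $m$ is smaller, or if $t>\beta m$, the claimed bound exceeds one for a suitable $C_\varepsilon$.
\end{proof}

\subsection{The complete strategy}\label{sec:assembly}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix $\varepsilon\le1/10$ with $C_1\varepsilon^2\le1/8$. From now on $\varepsilon$ is a universal constant. Put $\Xi=q^2+q\ell+t^2$. Since $\dist^2\le2$, it suffices to bound the risk by $C\Xi/n^2$ for $n\ge4$.

Choose disjoint groups of sizes $n_j=\lfloor n/2^{j+1}\rfloor$, for $j=0,\dots,L$, uniformly at random among the sensors. Here $L$ is the last index with $n_L\ge1$. Leftover sensors are prepared in the state $I$ and ignored. Group $0$ is prepared as in Lemma~\ref{lem:first}. Each other group is prepared in the state \eqref{eq:probe}, with its own register.

After the signal, measure group $0$ to obtain $V_0$, and put $V_{L+1}=V_0$. For $j=L,L-1,\dots,1$, apply the refinement step to group $j$ with current estimate $V_{j+1}$, obtaining $V'$. Put $V_j=V'$ if $\dist(V',V_0)\le2\varepsilon$. Otherwise, or if the group has no survivors, put $V_j=V_0$. The output is $\hat U=V_1$. No step uses the value of $t$ or the bound $\ell$.

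Let $\cG$ be the event $\dist(V_0,U)\le\varepsilon$. On $\cG$, every $V_j$ is within $3\varepsilon$ of $U$. Moreover, a rejected $V'$ is more than $\varepsilon$ from $U$, so replacing it by $V_0$ does not increase the error.

Condition on the choice of groups and on the bases in Lemma~\ref{lem:first}, and let $m_j$ be the number of survivors in group $j$. To analyze this group, absorb the preparation of the other groups, and the signal on them, into the noise. Regard their survivors and registers as part of its auxiliary output. The result is an isometry of weight $t$ on group $j$, and $V_{j+1}$ and $\cG$ are determined by measuring its auxiliary output. Lemma~\ref{lem:refine} therefore applies even when the noise correlates different groups. With $a_j=\EE[\dist(V_j,U)^2\,1_\cG]$, we obtain, after removing the conditioning,
\begin{align}\label{eq:recursion}
a_j\le\tfrac18a_{j+1}+C\,\EE\min\{1,\Xi/m_j^2\}.
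\end{align}
The minimum is taken to be one if $m_j=0$.

At most half of the sensors are erased, and $E$ is independent of the groups. Hoeffding's inequality for sampling without replacement gives $\Pr[m_j<n_j/4]\le e^{-n_j/8}$. Since $n_j\ge n/2^{j+2}$,
\begin{align}\label{eq:survivors}
\EE\min\{1,\Xi/m_j^2\}\le\frac{16\,\Xi}{n_j^2}+e^{-n_j/8}\le C\,4^j\frac{\Xi}{n^2}.
\end{align}
Iterating \eqref{eq:recursion} and using $2^{L+2}>n$, we find
\begin{align}
a_1\le2\cdot8^{-L}+C\frac{\Xi}{n^2}\sum_{j=1}^L8^{1-j}4^j\le C\frac{\Xi}{n^2}.
\end{align}
Finally, Lemma~\ref{lem:first} and \eqref{eq:survivors} with $j=0$ give $\Pr[\cG^c]\le C\Xi/n^2$. The risk is at most $a_1+2\Pr[\cG^c]$, as required.
\end{proof}

\section{Lower bounds for sequential strategies}\label{sec:lower}

We prove the three terms separately. Put $D=d^2-1$, and let $\mathcal C_\rho$ be the set of traceless Hermitian matrices with $\|X\|_\infty\le\rho$. The first bound uses a known dimension count \cite{YRC,BMQ}. We include it to cover our metric and all values of $n$.

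\begin{proposition}\label{prop:dimension}
For every $n\ge0$, even without faults, $\Rs\ge c\,D^2/(n+D)^2$.
\end{proposition}
\begin{proof}
Purify the strategy. Its state before the final measurement is a vector-valued homogeneous polynomial of degree $n$ in the entries of $U$. All these states lie in a space of dimension at most $\binom{n+D}{D}\le(e(n+D)/D)^D$.

By Lemma~\ref{lem:chart}, a maximal $\delta$-separated subset of $\mathcal C_{1/10}$ has at least $\frac12(c_0/\delta)^D$ points. For $\delta=c_0D/(4e(n+D))$, this is at least twice the dimension above. No measurement can then identify a uniformly random one of the corresponding unitaries $e^{iX}$ with probability above $1/2$. These unitaries are $\delta/2$-separated, again by Lemma~\ref{lem:chart}. The error is thus at least $\delta/4$ with probability at least $1/2$.
\end{proof}

For erasures, we combine the channel extension method \cite{DKG,DM,AD} with the van Trees argument \cite{GL}.

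\begin{proposition}\label{prop:erasures}
For $0\le\ell\le n$, $\Rs\ge c\min\{1,D\ell/n^2\}$.
\end{proposition}
\begin{proof}
First let each use be erased independently with probability $p\in(0,1)$. Extend the strategy arbitrarily to runs with more than $\ell$ erasures. Let $U=e^{iX}$ with $X=\sum_aX_aT_a$, where $T_1,\dots,T_D$ is an orthonormal basis of the traceless Hermitian matrices. Then $\partial_aU=iUG_a$, where $G_a=\int_0^1e^{-isX}T_ae^{isX}\,ds$. Operator convexity of the square and $\sum_aT_a^2=DI$ give $\sum_aG_a^2\le DI$.

One use has the isometric extension $Y=\sqrt{1-p}\,U\oplus\sqrt p\,\iota$, where $\iota$ sends the input to the environment and returns a flag. Modify its derivative by an infinitesimal rotation of the environment, to obtain
\begin{align}
\dot Y_a=i\sqrt{1-p}\,UG_a\oplus\Big(-i\frac{1-p}{\sqrt p}\,\iota G_a\Big),\qquad Y^\dagger\dot Y_a=0,\qquad \dot Y_a^\dagger\dot Y_a=\frac{1-p}{p}G_a^2.
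\end{align}
Let $\psi$ be the final state of the purified strategy. Let $\dot\psi_a$ be the sum of the $n$ vectors obtained by replacing one occurrence of $Y$ by $\dot Y_a$. These vectors are orthogonal to each other and to $\psi$. Hence $\sum_a\|\dot\psi_a\|^2\le nD/p$. For any fixed observable $O$ outside the environment, $\partial_a\<\psi,O\psi\>=2\re\<\dot\psi_a,O\psi\>$.

Put $\rho^2=\min\{1/100,Dp/n\}$. Draw $X$ from the density $w^2$ on $\mathcal C_\rho$ given by Lemma~\ref{lem:window}. From $\hat U$, choose $\hat X\in\mathcal C_\rho$ minimizing $\dist(e^{i\hat X},\hat U)$. Lemma~\ref{lem:chart} gives
\begin{align}\label{eq:project}
|\hat X-X|\le\min\{4\dist(\hat U,U),\,2\rho\}.
\end{align}
After dilating the final measurement, the coordinates $\hat X_a$ are commuting bounded observables. Integrating the derivative $\partial_a$ of $w^2\<\psi,(\hat X_a-X_a)\psi\>$ and summing over $a$ gives
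\begin{align}
D=2\re\int\sum_a\big\<(\partial_aw)\psi+w\dot\psi_a,\ (\hat X_a-X_a)w\psi\big\>\,dX.
\end{align}
By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:vantrees}
\EE|\hat X-X|^2\ge\frac{D^2}{4(Cq^2/\rho^2+nD/p)}\ge c_1\rho^2,
\end{align}
where $c_1\in(0,1]$ is universal.

For $\ell\ge1$, take $p=c_1\ell/(8n)$. By Markov's inequality, more than $\ell$ erasures occur with probability at most $c_1/8$. If the strategy has risk $R$, then \eqref{eq:project} and \eqref{eq:vantrees} give $c_1\rho^2\le16R+c_1\rho^2/2$. This proves the claim.
\end{proof}

The last bound is the two-point contamination argument of robust statistics \cite{CGR}, applied to channels.

\begin{proposition}\label{prop:errors}
For $0\le t\le n$, $\Rs\ge c\,t^2/n^2$.
\end{proposition}
\begin{proof}
Let $Z$ be diagonal, with $\lceil d/2\rceil$ entries $1$ and the other entries $-1$. For $0<\gamma\le1/4$, choose $\vartheta$ with $\sin2\vartheta=\gamma/(1-\gamma)$, and put $U_\pm=e^{\pm i\vartheta Z}$. Then
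\begin{align}
\dist(U_+,U_-)^2\ge\sin^2(2\vartheta)\big(1-(\tr Z/d)^2\big)\ge\tfrac89\gamma^2.
\end{align}
When the signal is $U_\pm$, replace each use independently with probability $\gamma$ by $e^{\mp i\pi Z/4}$. The averaged channel fixes the two diagonal blocks of its input. It multiplies the upper off-diagonal block by
\begin{align}
(1-\gamma)e^{\pm2i\vartheta}\mp i\gamma=(1-\gamma)\cos2\vartheta.
\end{align}
The two averaged channels are equal, so every strategy has the same output distribution for both signs. For one sign, its squared error is at least $2\gamma^2/9$ with probability at least $1/2$.

For $t\ge1$, take $\gamma=t/(4n)$. More than $t$ replacements occur with probability at most $1/4$. The risk is therefore at least $\gamma^2/18$.
\end{proof}

The largest of the bounds in Propositions~\ref{prop:dimension}, \ref{prop:erasures} and \ref{prop:errors} is at least a third of their sum. This completes the proof of Theorem~\ref{thm:main}.

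\section{Examples}\label{sec:examples}

\subsection{A prescribed number of faults}

For qubits in a field of unknown strength and direction, with $\ell\le n/2$ and $t\le n$, the optimal risk has order $(1+\ell+t^2)/n^2$. It is $o(1/n)$, and so beats the scaling of the standard quantum limit, exactly when $\ell=o(n)$ and $t=o(\sqrt n)$. A code of given distance trades one error for two erasures. In this sensing problem, $t\le\sqrt{n/2}$ errors cost as much as $t^2$ erasures, up to constants.

For general $d$, it is convenient to fix the target accuracy. No restriction on $\ell$ is then needed.

\begin{corollary}\label{cor:uses}
There is a universal $\eta_0>0$ such that, for all $0<\eta\le\eta_0$, $d\ge2$ and $\ell,t\ge0$, the least number of uses that achieves risk $\eta^2$ is
\begin{align}
\Theta\left(\ell+\frac{d^2+d\sqrt\ell+t}{\eta}\right).
\end{align}
This holds for both passive and sequential strategies, with universal constants.
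\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. If $n\le\max\{\ell,t\}$, the faults can make every use independent of $U$. Proposition~\ref{prop:dimension} with zero uses then bounds the risk below by a constant. Otherwise the lower bound of Theorem~\ref{thm:main} applies.
\end{proof}

For example, with $\ell=t=d^2$ we need $\Theta(d^2/\eta)$ uses, as without faults. Making each of $2t+\ell+1$ independent blocks accurate to $\eta$ would take $\Theta(d^4/\eta)$ uses.

\subsection{Independent faults at unknown rates}

\begin{corollary}\label{cor:iid}
Suppose that each use is independently erased with probability $p\le1/4$. Suppose also that each surviving use is independently replaced, with probability $\gamma\le1/4$, by an unknown channel that may depend on $U$. Taking the worst case over $U$ and the replacement channels, the optimal risk for both passive and sequential strategies is
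\begin{align}
\Theta\left(\min\left\{1,\ \frac{d^4}{n^2}+\frac{d^2p}{n}+\gamma^2\right\}\right).
\end{align}
A passive strategy attains this without knowing $p$ or $\gamma$.
\end{corollary}
\begin{proof}
Use the strategy of Section~\ref{sec:assembly}, and condition on the positions of the faults. Their numbers satisfy $\EE\ell=pn$, $\EE t^2\le2\gamma^2n^2+1$ and $\Pr[\ell>n/2]\le e^{-n/8}$. Averaging proves the upper bound.

For the lower bound, first let the replacement channel be $U$ itself. A noiseless strategy can simulate erasures, so Proposition~\ref{prop:dimension} gives the first term. Equations \eqref{eq:project} and \eqref{eq:vantrees} give the second. The two equal channels in the proof of Proposition~\ref{prop:errors} remain equal after erasure, and give the third.
\end{proof}

\section{Discussions}\label{sec:discussions}

We have determined the order of the optimal risk for estimating a unitary under errors and erasures, uniformly in the dimension. Repetition, which supplies the Heisenberg scaling in \cite{OR}, leads to optimal tolerance of faults once the repeated letter is drawn from a smooth continuum. Erasures then add independent fluctuations to the momentum of the register. Errors can act coherently, but Lemma~\ref{lem:band} limits their total effect over all directions.

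The theorem assumes ideal preparation and measurement, and a noiseless register. The register does not encounter the signal, so storing it in an ordinary quantum code would not affect the sensitivity. Faults in the preparation and measurement circuits are a separate problem, which has recently been studied for structured noise in \cite{Conlon}. We have not optimized the constants or bounded the computational cost of the measurement.

Several questions remain. First, our metric is equivalent to the square root of the entanglement infidelity, and we have not determined the corresponding law in diamond norm. Second, we bound the mean squared error, and the optimal dependence on a small failure probability is not addressed. Third, it would be useful to attain the same rate against noise of weight $t$ with no quantum register, and with measurements on one sensor at a time.

\appendix

\section{Two geometric lemmas}

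Let $\mathcal V$ be either $\cH$ or its real subspace of traceless Hermitian matrices. A standard Gaussian vector $G$ in $\mathcal V$, for the norm $|\cdot|$, satisfies
\begin{align}\label{eq:gaussian}
\EE\|G\|_\infty\le C_0d.
\end{align}
For $\mathcal V=\cH$, the real and imaginary parts of the entries are independent with variance $d$, and this is the usual norm bound for Gaussian matrices \cite[Section 4.4]{Vershynin}. The other case follows by orthogonal projection, which at most doubles the operator norm.

\begin{lemma}\label{lem:window}
For every $\rho>0$ there is a Lipschitz function $w\ge0$ on $\mathcal V$, supported in $\{\|X\|_\infty\le\rho\}$, such that $\int w^2=1$ and $\int|\nabla w|^2\le Cq^2/\rho^2$.
\end{lemma}
\begin{proof}
Let $h$ be the density of $\sigma G$, where $\sigma=\rho/(4C_0d)$. By \eqref{eq:gaussian}, at least half of its mass lies in $\{\|X\|_\infty\le\rho/2\}$. Put
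\begin{align}
f(X)=\min\big\{1,\max\{0,2-2\|X\|_\infty/\rho\}\big\}.
\end{align}
Then $\int f^2h\ge1/2$, and $|\nabla f|\le2\sqrt d/\rho$ almost everywhere. Also $\int|\nabla\sqrt h|^2=\dim_{\mathbb R}\mathcal V/(4\sigma^2)\le Cq^2/\rho^2$. Normalizing $f\sqrt h$ gives the required $w$.
\end{proof}

\begin{lemma}\label{lem:chart}
The set $\mathcal C_{1/10}$ has at least half the volume of a $D$-dimensional Euclidean ball of some universal radius $c_0>0$. For $X,Y\in\mathcal C_{1/10}$, we have $\dist(e^{iX},e^{iY})\ge|X-Y|/2$.
\end{lemma}
\begin{proof}
The length and direction of a Gaussian traceless Hermitian matrix $G$ are independent, and $\EE|G|\ge cd$. By \eqref{eq:gaussian} and Markov's inequality, at least half of the unit directions have operator norm at most $C$. This proves the first statement.

For the second, put $M=e^{iX}-e^{iY}$. Since $|X^k-Y^k|\le k\,10^{1-k}|X-Y|$, the exponential series gives $|M-i(X-Y)|\le0.11|X-Y|$. As $X-Y$ is traceless and $|e^{iY}-I|\le0.1$, it follows that $|\<e^{iY},M\>|\le0.21|X-Y|$. The component of $e^{iX}$ orthogonal to $e^{iY}$ equals that of $M$, so its norm is at least $(0.89-0.21)|X-Y|$. This norm is a lower bound on $\dist(e^{iX},e^{iY})$.
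\end{proof}

\end{document}
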